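# On the Facets Generated by Polyhedral Lift-and-Project Methods on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how complicated the relaxations produced by the Lovász–Schrijver operators $N_0$ and $N$ can become between the fractional stable set polytope of a perfect graph and its stable set polytope. We construct perfect graphs on $n$ nodes, with polynomially many maximal cliques, for which the relaxation after a suitable number of rounds has $2^{2^{\Omega(n)}}$ facets, including one whose coefficients need $2^{\Omega(n)}$ bits. Eleven further rounds give the stable set polytope. For each fixed $k\ge 33$, we show that the largest number of facets after $k$ rounds lies between $2^{\Omega(n^{k-32})}$ and $2^{O(n^{k+2})}$. The lower bounds also hold for the Sherali–Adams hierarchy.

**Keywords:** stable set problem, lift-and-project, perfect graphs, facet complexity
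**AMS Subject Classification:** 90C10, 90C27, 90C57, 05C17

## 1 Introduction

A lift-and-project method joins a linear programming relaxation to its integer hull by a decreasing sequence of polytopes. The length of this sequence and the quality of its bounds have been studied extensively. Our subject is the size of the descriptions of its members.

For a polytope $P\subseteq[0,1]^n$, let $K(P)\subseteq\mathbb R^{n+1}$ be the cone generated by the vectors $(1,x)$, $x\in P$. The additional coordinate has index $0$, and we identify $x$ with $(1,x)$ when convenient. A point $x$ belongs to $N_0(P)$ if some matrix $Y$ satisfies

$$Ye_0=Y^Te_0=\operatorname{diag}(Y)=(1,x),\qquad Ye_j,\ Y(e_0-e_j)\in K(P)\quad(1\le j\le n).$$

It belongs to $N(P)$ if $Y$ can be chosen symmetric. These operators are due to Lovász and Schrijver [11].

For a graph $G$ on $n$ nodes, $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of its stable sets, and

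$$\mathrm{FRAC}(G):=\{x\in[0,1]^{V(G)}:x_u+x_v\le1\ \text{ for all }\{u,v\}\in E(G)\}.$$

We write $N_0^k(G)$ and $N^k(G)$ for the results of $k$ rounds applied to $\mathrm{FRAC}(G)$. The $k$th Sherali–Adams relaxation [15], defined in Section 2, is denoted by $\mathrm{SA}^k(G)$. It is known (see [9]) that

$$\mathrm{STAB}(G)\subseteq \mathrm{SA}^k(G)\subseteq N^k(G)\subseteq N_0^k(G).$$

Suppose that $G$ is perfect. Then $\mathrm{STAB}(G)$ is described by nonnegativity and the clique inequalities [6], and the first round of either operator adds only the triangle inequalities [11]. One might expect the later rounds to be similarly simple. However, in disproving the $N$-$N_0$ Conjecture of Lipták and Tunçel [10], Au and Tunçel [1] found a seven-node perfect graph for which $N^2(G)$ has the facet

$$3x_1+3x_2+x_3+x_4+x_5+x_6+4x_7\le4.$$

This facet is created in the second round and disappears in the third. It suggests the following question.

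*Question:* for a perfect graph, how many such temporary facets can there be, and how large can their coefficients be?

Here, we show that both quantities can be doubly exponential in the number of nodes. For each fixed $k\ge33$, we also show that the logarithm of the largest number of facets after $k$ rounds is $n^{k\pm O(1)}$. The precise statements are Theorem 5 and Corollary 6.

For comparison, a 0,1 polytope in $\mathbb R^n$ has at most $2^{O(n\log n)}$ facets, with integer coefficients of at most that magnitude [17]. We know of no earlier example, perfect or not, in which $N_0^k(G)$, $N^k(G)$ or $\mathrm{SA}^k(G)$ exceeds these bounds. Related growth has been found in other settings. A single split closure can have exponentially many facets [3]. Low-degree Sherali–Adams refutations can require exponentially large multipliers [7]. Sum-of-squares proofs of fixed degree can require exponentially many bits [12, 13], but those examples rely on repeated squaring in a semidefinite program.

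Our construction borrows several ideas. Folding a convex function to double its number of pieces goes back to Ben-Tal and Nemirovski [2], and we use a form of Yarotsky's sawtooth approximation of the parabola [16]. Checking a long chain by recursing on each of its segments is the idea behind Savitch's theorem [14]. The use of signed measures for lift-and-project methods comes from [4, 11]. Finally, our switches are modelled on the edge $\{1,2\}$ in the graph of [1], whose ends have different neighbours in a large clique.

## 2 Preliminaries

Put $K_j:=K(N_0^j(G))$. For $\xi\in\mathbb R^{n+1}$ and a node set $Q$, put

$$\xi(Q):=\sum_{v\in Q}\xi_v,\qquad \sigma_Q(\xi):=\xi_0-\xi(Q).$$

We call $\sigma_Q$ the *slack* of $Q$. By the definition of $N_0$, every $\xi\in K_j$ with $j\ge1$ can be *split* on any node $v$:

$$\xi=\xi'+\xi'',\qquad \xi',\xi''\in K_{j-1},\qquad \xi'_v=\xi'_0,\qquad \xi''_v=0.$$

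If a linear function vanishes at $\xi$ and is nonnegative at both parts, then it vanishes at both parts. We use this repeatedly.

**Lemma 1** ([11])**.** *If $Q$ is a clique and $|Q|\le j+2$, then $\sigma_Q\ge0$ on $K_j$.*

*Proof.* This is clear for $j=0$. For $j\ge1$, split on some $v\in Q$. Then $\sigma_Q(\xi')=0$, and $\sigma_Q(\xi'')=\sigma_{Q\setminus\{v\}}(\xi'')\ge0$ by induction. □

A *signed measure* $\pi$ assigns a real mass to each subset of $V(G)$. Its *marginal vector* is given by $x_v:=\sum_{I\ni v}\pi(I)$. The polytope $\mathrm{SA}^k(G)$ consists of the marginal vectors of the signed measures of total mass $1$ that satisfy $\sum_I\pi(I)p(I)g(I)\ge0$ for all $p$ and $g$ of the following kind. The polynomial $p$ is a product of at most $k$ factors $x_v$ or $1-x_v$, the inequality $g\ge0$ is one of those defining $\mathrm{FRAC}(G)$, and both are evaluated at the incidence vector of $I$. Define

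$$\mathcal E(U,W):=\{I\subseteq V(G):U\subseteq I,\ W\cap I=\emptyset\}.$$

**Lemma 2.** *Let $\pi$ have total mass $1$ and be supported on stable sets. If $\pi(\mathcal E(U,W))\ge0$ whenever $|U|+|W|\le k+2$, then its marginal vector lies in $\mathrm{SA}^k(G)$.*

*Proof.* On stable sets, $1-x_u-x_v=(1-x_u)(1-x_v)$ for every edge $\{u,v\}$. So each product $pg$ agrees there with the indicator of one of these events. □

We need two standard facts about nonempty faces.

* **(F1)** Their number does not increase when we intersect a polyhedron with an affine subspace, take a linear image, or replace a polytope containing $0$ by the cone it generates.
* **(F2)** A full-dimensional polytope in $\mathbb R^n$ with $m$ facets, or with $m$ vertices, has at most $(m+1)^n$ of them. Indeed, a proper face is determined by at most $n$ facets, and also by at most $n$ vertices.

**Proposition 3.** *For every graph $G$ on $n$ nodes, $N_0^k(G)$ and $N^k(G)$ have at most $2^{(2n)^{k+2}}$ facets.*

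*Proof.* Unfolding the definitions gives an extended formulation consisting of linear equations and $(2n)^k$ copies of the inequalities for $K_0$. It has at most $(2n)^{k+2}$ inequalities, and hence at most $2^{(2n)^{k+2}}$ nonempty faces. Now apply (F1). □

The source of complexity in our examples is the cone

$$R:=\{((w,p,q),(w',p',q')):\ w=w',\ \ p'+w\ge2|p|,\ \ 4q\ge p'+q'\}.$$

A *chain* of length $m$ is a sequence $c_0,\dots,c_m\in\mathbb R^3$ in which every consecutive pair lies in $R$. The end pairs $(c_0,c_m)$ of such chains form a polyhedral cone $R^m\subseteq\mathbb R^6$.

**Lemma 4.** *The cone $R^m$ has at least $2^m$ nonempty faces.*

*Proof.* Let $A_m$ be the set of pairs $(p,q)$ such that $((1,p,q),(1,p',0))\in R^m$ for some $p'$. We claim that $A_m$ is the epigraph of a convex piecewise linear function $g_m$ with $2^m-1$ breakpoints, and that all its breakpoints and slopes lie in $(-1,1)$.

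This holds for $g_1(p)=(2|p|-1)/4$. If it holds for $m$, then $\theta+g_m(\theta)$ is convex and increasing, with slopes in $(0,2)$. Hence $A_{m+1}$ is the epigraph of

$$g_{m+1}(p)=\tfrac14\min_{p'\ge2|p|-1}\big(p'+g_m(p')\big)=\tfrac14\big(2|p|-1+g_m(2|p|-1)\big).$$

This function is convex and has slopes in $(-1,1)$. Its breakpoints are $0$ and the numbers $\pm(1+b)/2$, where $b$ is a breakpoint of $g_m$. This proves the claim. Thus $A_m$ has $2^m$ edges, and (F1) applies. □

## 3 Perfect graphs with complicated relaxations

**Theorem 5.** *There is an absolute constant $\kappa$ such that, for all integers $k\ge33$ and $D\ge2$, some perfect graph $G$ on $n\le\kappa kD$ nodes has the following properties.*

1. *$\mathrm{STAB}(G)$ has $O(n^9)$ facets, and $N_0^{k+11}(G)=\mathrm{STAB}(G)$.*
2. *Every polytope $P$ with $\mathrm{SA}^k(G)\subseteq P\subseteq N_0^k(G)$ has at least $2^{D^{k-31}/n}-1$ facets, and at least that many vertices.*
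3. *There is a rational point $\bar x\notin N_0^k(G)$, with common denominator at most $2^{4n+4}$, such that every inequality $a^Tx\le b$ with integer data that is valid for $\mathrm{SA}^k(G)$ and violated by $\bar x$ has $\|a\|_\infty\ge4^{D^{k-32}-n}$.*

By part 3, each of $N_0^k(G)$, $N^k(G)$ and $\mathrm{SA}^k(G)$ has a facet whose integer form has a coefficient at least this large in absolute value.

**Corollary 6.** *The following statements hold for $N^k$, and equally for $N_0^k$.*

1. *For fixed $k\ge33$, the largest number of facets of $N^k(G)$, over perfect graphs on at most $n$ nodes, lies between $2^{\Omega(n^{k-32})}$ and $2^{O(n^{k+2})}$.*
2. *For every sufficiently large $n$, there are a perfect graph $G$ on at most $n$ nodes and an integer $k$ such that $N^k(G)$ has $2^{2^{\Omega(n)}}$ facets, including one whose coefficients need $2^{\Omega(n)}$ bits.*

*Proof.* For part 1, take $D=\lfloor n/(\kappa k)\rfloor$ and use Proposition 3. For part 2, take $D=2$ and $k=\lfloor n/(2\kappa)\rfloor$. □

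The idea behind Theorem 5 is as follows. A clique that is too large for Lemma 1 may become small enough in a branch where earlier splits have removed some of its nodes. We use this to impose prescribed linear conditions in prescribed branches. These conditions make each of $k-32$ rounds compose a relation with itself $D$ times.

### 3.1 The construction

Put $\ell:=k-32$ and $L:=D^{\ell+1}$.

**Switches.** A *switch* is an edge $\{t^+,t^-\}$, whose ends are its positive and negative *literals*. A *setting* is a set of literals with at most one end of each switch. It is *full* if it has one end of every switch. The *main* switches are $t_{i,j}$, for $1\le i\le\ell$ and $1\le j\le D$, and we call $i$ the *tier* of $t_{i,j}$. Further switches will be added below.

**Rules.** Consider *registers* $y_{i,j}\in\mathbb R^3$, for $0\le i\le\ell$ and $0\le j\le D$. Together they form a vector $y\in\mathbb R^d$, where $d=3(\ell+1)(D+1)$. Let $\Sigma:=\{0,\pm e_1,\dots,\pm e_d\}$.

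A *rule* $r$ consists of a tuple $(s_1,\dots,s_6)\in\Sigma^6$, a *tolerance* $\beta\in\{0,1\}$, and possibly one main literal, its *guard*. It represents the inequality $a_r^Ty\ge0$, where $a_r:=s_1+\dots+s_6$. The rule *applies* to a setting $\rho$ if $\rho$ contains

* at most one positive main literal from each tier,
* at most $\beta$ negative main literals, and
* the guard, if there is one.

We use four families of rules, with $1\le i\le\ell$ and $1\le j\le D$.

| Family | Guard | Tolerance | Content |
|---|---|---|---|
| (R0) | none | 1 | the zero tuple, and every tuple whose nonzero entries are one $e_m$ and one $-e_m$, for some $m$ |
| (R1) | $t_{i,j}^-$ | 1 | $y_{i-1,j-1}=y_{i-1,j}=0$ |
| (R2) | $t_{i,j}^+$ | 0 | $y_{i,0}=y_{i-1,j-1}$ and $y_{i,D}=y_{i-1,j}$ |
| (R3) | none | 0 | $(y_{\ell,j-1},y_{\ell,j})\in R$ |

Each condition in (R1)–(R3) is a system of boundedly many inequalities $a^Ty\ge0$, with $a$ integral and $\|a\|_1\le6$. We take one rule for each inequality. There are $O(\ell D)$ rules in all.

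**The core.** The *core* of $G$ consists of eleven *blocks*, each partitioned into *cells*. Two core nodes are adjacent unless they lie in different cells of the same block. The data, guard and tolerance blocks in the following table are the nine *locked* blocks.

| Block | Cells | Nodes of a cell $C$ |
|---|---|---|
| rule block | one for each rule $r$ | 18 lock nodes $(r,B,\pm)$, where $B$ ranges over the locked blocks |
| six data blocks | one for each $s\in\Sigma$ | lock nodes $C^+,C^-$, and a *free* node adjacent to no literal |
| positive guard block | one for each positive main literal $\lambda$, and one blank cell | lock nodes $C^+,C^-$ and, unless $C$ is blank, a node adjacent to $\lambda$ |
| negative guard block | the same, for negative main literals | the same |
| tolerance block | one for each $\beta\in\{0,1\}$ | lock nodes $C^+,C^-$, and a node adjacent to all negative main literals if $\beta=1$ and to no literal if $\beta=0$ |
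| clock block | a single cell | $\ell$ nodes, the $i$th adjacent to all positive main literals of tier $i$ |

A *transversal* $S$ is the union of one cell from each block. The transversals are the maximal cliques of the core. Let $a(S)$ be the sum of the labels $s$ of the six data cells of $S$.

A rule $r$ determines a transversal $S_r$ with $a(S_r)=a_r$. It consists of the cell of $r$, the cell $s_h$ in the $h$th data block, the cells of the tolerance and guard of $r$, the blank cell of each remaining guard block, and the clock cell.

**Lock switches.** For each rule $r$ and each locked block $B$, add a *lock switch* $t_{r,B}$. Let $C$ be the cell of $S_r$ in $B$. Join $t_{r,B}^+$ to $(r,B,+)$ and $C^+$, and join $t_{r,B}^-$ to $(r,B,-)$ and $C^-$.

Literals have no neighbours other than those specified. Every switch, main or lock, has the following property.

$(*)$ *The core neighbours of its two ends meet at most one cell of each block, and no core node is adjacent to both ends.*

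**Couplers.** The rule block, the two guard blocks and the tolerance block are *coupled*. In each of them, order the cells and attach a *coupler* to every two consecutive cells $C,C'$. It has a new *barred* node $\bar u$ for each $u\in C\cup C'$, and a new *pair* node $\langle u,v\rangle$ for each $u\in C$ and $v\in C'$. Its edges are those of the *coupler cliques*

$$\{u,\bar u\}\quad(u\in C\cup C'),$$
$$\{\bar u\}\cup\{\langle u,v\rangle:v\in C'\}\quad(u\in C),\qquad \{\bar v\}\cup\{\langle u,v\rangle:u\in C\}\quad(v\in C').$$

These cliques have at most 19 nodes. If they all have zero slack at $\xi$, then $\xi(C)=\xi(C')$, since both equal the total weight of the pair nodes.

This completes the graph $G$. It has $n=O(\ell D)$ nodes.

**Claim 7.** *$G$ is perfect and satisfies part 1 of Theorem 5.*

*Proof.* Line graphs of bipartite graphs and complements of bipartite graphs are perfect, and gluing two perfect graphs along a clique preserves perfection (see [8]). We also use Bixby's theorem [5]: if we delete one node from each of two disjoint perfect graphs and join the two neighbourhoods completely, the result is perfect.

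For a block $B$, let $G_B$ consist of $B$, its couplers, and a new node $b$ adjacent to exactly the nodes of $B$. If $B$ is not coupled, then $G_B$ consists of cliques glued at $b$.

If $B$ is coupled, then $G_B$ is obtained by gluing along the cliques $C\cup\{b\}$ from pieces formed by $b$, two consecutive cells $C,C'$, and their coupler. Each piece is the line graph of the following graph. The edge $b$ joins two vertices $X$ and $X'$. For $u\in C$, the edges $u,\bar u$ form a path from $X$ to a vertex $X_u$. For $v\in C'$, the edges $v,\bar v$ form a path from $X'$ to a vertex $X'_v$. The edge $\langle u,v\rangle$ joins $X_u$ to $X'_v$. This graph is bipartite, with $X$ and all $X_u$ on one side, and $X'$ and all $X'_v$ on the other. So every $G_B$ is perfect.

Start with the complete graph on eleven nodes, and compose it at each node with one of the graphs $G_B$ at $b$. The result is the core with its couplers, which is therefore perfect.

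By $(*)$, the core neighbours of a switch form a clique. This clique and the switch together induce the complement of a bipartite graph. So the switches can be glued on one at a time, and $G$ is perfect.

Only nine blocks have more than two cells, so there are $O(n^9)$ transversals. There are $O(n)$ other maximal cliques, each with at most 19 nodes. A transversal has at most $18+27+\ell=k+13$ nodes. The claim now follows from [6] and Lemma 1. □

For a setting $\rho$, let $\Gamma(\rho)$ be the set of core nodes adjacent to a literal in $\rho$. Define

$$\operatorname{cost}(S,\rho):=|\rho|+|S\setminus\Gamma(\rho)|.$$

**Claim 8.** *For every transversal $S$ and setting $\rho$, we have $\operatorname{cost}(S,\rho)\ge k+2$. If equality holds, then $S=S_r$ for a rule $r$ that applies to $\rho$. Conversely, equality holds if $S=S_r$, the rule $r$ applies to $\rho$, and the lock literals in $\rho$ are exactly one end of each of the nine switches $t_{r,B}$.*

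*Proof.* Let $r$ be the rule whose cell lies in $S$. Say that a node of $S$ *survives* if it is not in $\Gamma(\rho)$. We divide the cost into five parts.

1. *Lock literals and surviving lock nodes.* There are 36 lock nodes in $S$. A lock literal is adjacent to at most two of them. It is adjacent to two only if it is an end of a switch $t_{r,B}$ such that $S$ and $S_r$ agree in $B$. So this part is at least $36-9=27$, with equality only if $S=S_r$. In the situation of the converse, it equals $9+18=27$.
2. *Free nodes.* These contribute 6.
3. *Positive main literals and surviving clock nodes.* These contribute at least $\ell$, with equality exactly when the literals have distinct tiers.
4. *Negative main literals, and the third node of the tolerance cell if it survives.* These contribute at least 1, with equality exactly when the number of literals is at most the label of the cell.
5. *Surviving third nodes of guard cells.* This part is zero exactly when $\rho$ contains the literals labelling those cells.

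The lower bounds sum to $\ell+34=k+2$, and the conditions for equality give the remaining statements. □

### 3.2 What the operator $N_0$ derives

Call $\xi\in\mathbb R^{n+1}$ *tight* if it has zero slack on every switch, every coupler clique, and every $S_r$ with $r$ in (R0). Say that $\xi$ *obeys* $\rho$ if $\xi_\lambda=\xi_0$ for all $\lambda\in\rho$.

Let $C_{h,s}$ be the cell labelled $s$ in the $h$th data block. We read the registers from $\xi$ by the linear map

$$y(\xi)_m:=\xi(C_{1,0})-\xi(C_{1,e_m})\qquad(1\le m\le d).$$

**Claim 9.** *If $\xi$ is tight, then $\sigma_S(\xi)=a(S)^Ty(\xi)$ for every transversal $S$.*

*Proof.* All cells of a coupled block have the same weight. So $\sigma_S(\xi)$ depends only on the data cells $C_{h,s_h}$ of $S$. Put $\psi_h(s):=\xi(C_{h,0})-\xi(C_{h,s})$. The zero tuple in (R0) gives

$$\sigma_S(\xi)=\sum_{h=1}^6\psi_h(s_h).$$

The other tuples give $\psi_h(e_m)=-\psi_{h'}(-e_m)$ whenever $h\ne h'$. Since there are at least three data blocks, it follows that $\psi_h(\pm e_m)=\pm\psi_1(e_m)=\pm y(\xi)_m$ for every $h$. □

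**Claim 10.** *Let the rule $r$ apply to a setting $\rho$ of main literals. If $\xi\in K_{k-|\rho|}$ obeys $\rho$ and has zero slack on every switch, then $\sigma_{S_r}(\xi)\ge0$.*

*Proof.* Since $|\rho|\le\ell+1$, we can split successively on the nine nodes $t_{r,B}^+$. All parts still obey $\rho$ and have zero slack on every switch. Hence $\xi$ is a sum of vectors $\eta$, each of which lies in $K_{k-|\rho'|}$ and obeys $\rho'$, where $\rho'$ extends $\rho$ by one end of each of these nine switches.

Such an $\eta$ vanishes on $\Gamma(\rho')$. By Claim 8, the clique $S_r\setminus\Gamma(\rho')$ has $k+2-|\rho'|$ nodes. Lemma 1 gives $\sigma_{S_r}(\eta)\ge0$. □

**Proposition 11.** *If $x\in N_0^k(G)$ is tight, then $(y_{0,0}(x),y_{0,D}(x))\in R^L$.*

*Proof.* We prove the following for $i=\ell,\ell-1,\dots,0$. Let $\rho$ consist of one positive main literal from each of the tiers $1,\dots,i$. If $\xi\in K_{k-i}$ is tight and obeys $\rho$, then

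$$(y_{i,0}(\xi),y_{i,D}(\xi))\in R^{D^{\ell-i+1}}.$$

The case $i=0$ is the proposition. The case $i=\ell$ follows from Claims 9 and 10 for the rules (R3).

Assume the statement for some $i\ge1$, and let $\rho$ and $\xi$ satisfy its hypotheses for $i-1$. Fix $j$, and split $\xi=\xi'+\xi''$ on $t_{i,j}^+$. Both parts lie in $K_{k-i}$, and $k-i\ge32$. By Lemma 1, both have zero slack on all switches and coupler cliques. So $\xi'$ obeys $\rho\cup\{t_{i,j}^+\}$, and $\xi''$ obeys $\rho\cup\{t_{i,j}^-\}$.

The rules (R0) apply to both settings. By Claim 10, their slacks are nonnegative at both parts, and hence zero. So both parts are tight.

Now use Claims 9 and 10, with (R1) for $\xi''$ and (R2) for $\xi'$. They give

$$(y_{i-1,j-1}(\xi),y_{i-1,j}(\xi))=(y_{i-1,j-1}(\xi'),y_{i-1,j}(\xi'))=(y_{i,0}(\xi'),y_{i,D}(\xi')).$$

The last pair lies in $R^{D^{\ell-i+1}}$ by induction. Concatenating the chains obtained for $j=1,\dots,D$ completes the step. □

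### 3.3 What survives the Sherali–Adams operator

Put $\varepsilon:=2^{-3n-4}$, and let $f_{h,s}$ be the free node of $C_{h,s}$. For a chain $c=(c_0,\dots,c_L)$, let $y^c$ be the register vector with $y^c_{0,j}=c_{jD^\ell}$ and all other registers zero.

**Proposition 12.** *There is a rational point $x^\circ$, with a common denominator that is a multiple of $1/\varepsilon$ and is at most $2^{4n+4}$, such that the affine map*

$$\hat x[y]:=x^\circ-\varepsilon\sum_{h=1}^6\sum_{s\in\Sigma}(s^Ty)\,e_{f_{h,s}}$$

*has the following properties.*

1. *For every $y$, the point $\hat x[y]$ is tight and has register vector $\varepsilon y$.*
2. *For every chain $c$ of length $L$ with entries in $[-1,1]^3$, we have $\hat x[y^c]\in\mathrm{SA}^k(G)$.*

*Proof.* Fix such a chain $c$. We construct a signed measure to which Lemma 2 applies.

*Step 1: distributing the chain over the settings.* For a set $X$ of positive main literals, define $\Phi(X)\in\mathbb R^d$ as follows. If $X$ contains exactly one literal $t^+_{m,j_m}$ from each tier $m\le i$, put

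$$\Phi(X)_{i,j}:=c_{\,o+jD^{\ell-i}},\qquad\text{where } o:=\sum_{m=1}^i(j_m-1)D^{\ell+1-m}.$$

Otherwise put $\Phi(X)_{i,j}:=0$. In particular, $\Phi(\emptyset)=y^c$.

Let $b$ be the number of lock switches. For a full setting $z$ whose set of positive main literals is $Z$, put

$$\phi(z):=2^{-b}\sum_{X\supseteq Z}(-1)^{|X\setminus Z|}\Phi(X).$$

Then $\|\phi(z)\|_\infty\le2^n$. For any setting $\rho$, define $\Phi(\rho):=\sum_{z\supseteq\rho}\phi(z)$. By Möbius inversion, this extends the previous definition. We claim that

$$a_r^T\Phi(\rho)\ge0\quad\text{whenever $r$ applies to $\rho$.}\tag{1}$$

Each lock literal in $\rho$ merely halves $\Phi(\rho)$, so assume there are none.

* For (R0), we have $a_r=0$.
* For (R1), we have $\rho=X\cup\{t_{i,j}^-\}$ with $X$ positive, and $\Phi(\rho)=\Phi(X)-\Phi(X\cup\{t_{i,j}^+\})$. The registers with first index $i-1$ do not depend on tier $i$, so they cancel.
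* For (R2), if $\rho$ misses a tier below $i$, then both sides of each equation are zero. Otherwise the indices in the definition of $\Phi$ agree.
* For (R3), the two registers are either both zero or consecutive entries of $c$.

This proves (1).

*Step 2: the measure.* Let $\mathcal I$ be the family of all sets obtained in the following way. Choose a full setting $z$, a block $B$, and one node outside $\Gamma(z)$ from every cell of $B$. Take $z$ and the chosen nodes. In every coupler, add the barred nodes $\bar u$ with $u$ not chosen, and the pair node $\langle u,v\rangle$ if $u$ and $v$ are both chosen.

These sets are stable, and they meet every switch, coupler clique and transversal. The free nodes show that $\mathcal I\ne\emptyset$. Let $\mu$ be the uniform probability measure on $\mathcal I$.

For a full setting $z$, let $I_z$ consist of $z$ and all barred nodes. Put

$$I_{z,h,s}:=I_z\cup\{f_{h,s'}:s'\ne s\}.$$

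These sets are stable and meet every switch and coupler clique. With $M:=2^n$, define

$$\nu(I_z):=-6M,\qquad \nu(I_{z,h,s}):=M+s^T\phi(z)\ge0,$$

and let $\nu$ vanish elsewhere. Then $\sum_I|\nu(I)|\le6\cdot4^n$.

Let $S$ be a transversal with data cells $C_{h,s_h}$. For a fixed $z$, those of the above sets that avoid $S$ are $I_z$ and the six sets $I_{z,h,s_h}$. Hence, for every setting $\rho$,

$$\nu(\mathcal E(\rho,S))=a(S)^T\Phi(\rho).\tag{2}$$

Let $\tau$ be the total mass of $\nu$, and put $\pi:=(1-\varepsilon\tau)\mu+\varepsilon\nu$. This measure has total mass $1$.

*Step 3: nonnegativity.* Let $\mathcal E=\mathcal E(U,W)$, where $|U|+|W|\le k+2$. If $\mu(\mathcal E)>0$, then

$$\pi(\mathcal E)\ge2^{-n}-12\varepsilon4^n>0.$$

So assume that $\mu(\mathcal E)=0$. We must show that $\nu(\mathcal E)\ge0$. This is clear unless $\mathcal E$ contains some $I_z$. In that case $U$ contains only literals and barred nodes, and $W$ contains no barred node. Make the following replacements:

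* replace a literal in $W$ by the opposite literal in $U$;
* replace $\bar u\in U$ by $u\in W$;
* replace $\langle u,v\rangle\in W$ by $u\in W$.

On $\mathcal I$, each new condition implies the old one. On the support of $\nu$, the two are equivalent, because no set there meets a coupled block or contains a pair node. So we may assume that $U=\rho$ is a setting and that $W$ lies in the core, while keeping $\mu(\mathcal E)=0$, the value of $\nu(\mathcal E)$, and the bound $|U|+|W|\le k+2$.

Suppose that some block has a node outside $W\cup\Gamma(\rho)$ in each of its cells, and choose one such node per cell. By $(*)$, at most one end of each switch is adjacent to a chosen node. So $\rho$ extends to a full setting with no literal adjacent to a chosen node. This gives a member of $\mathcal I\cap\mathcal E$, a contradiction.

Therefore some transversal $S$ is contained in $W\cup\Gamma(\rho)$, and

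$$\operatorname{cost}(S,\rho)\le|\rho|+|W|\le k+2.$$

By Claim 8, equality holds throughout. Thus $W=S\setminus\Gamma(\rho)$, and $S=S_r$ for a rule $r$ that applies to $\rho$. Every stable set containing $\rho$ avoids $\Gamma(\rho)$. So (2) and (1) give

$$\nu(\mathcal E)=\nu(\mathcal E(\rho,S_r))=a_r^T\Phi(\rho)\ge0.$$

By Lemma 2, the marginal vector of $\pi$ lies in $\mathrm{SA}^k(G)$.

*Step 4: the marginals.* Let $x^\circ$ be the marginal vector obtained from the zero chain. For that chain $\nu$ is integral, so $x^\circ$ has common denominator $|\mathcal I|/\varepsilon\le2^{4n+4}$. It has zero slack on all switches and coupler cliques. By (2), it also has zero slack on all transversals. Part 1 now follows from the formula for $\hat x$, which gives $\sigma_S(\hat x[y])=\varepsilon a(S)^Ty$.

Passing from the zero chain to $c$ adds $s^T\phi(z)$ to $\nu(I_{z,h,s})$. Since $\sum_{s\in\Sigma}s=0$, this changes neither $\tau$ nor the marginals of the nodes that are not free. It changes the $\nu$-marginal of $f_{h,s}$ by

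$$-\sum_zs^T\phi(z)=-s^Ty^c.$$

So the marginal vector of $\pi$ is $\hat x[y^c]$, which proves part 2. □

### 3.4 Proof of Theorem 5

Part 1 is Claim 7.

For part 2, let $P'$ be the image of the tight points of $P$ under the map $x\mapsto(y_{0,0}(x),y_{0,D}(x))$. By Proposition 11, $P'\subseteq R^L$. Every chain can be scaled to have entries in $[-1,1]^3$. So by Proposition 12, $P'$ contains a positive multiple of every point of $R^L$, including $0$. Hence $P'$ generates the cone $R^L$.

By Lemma 4 and (F1), $P$ has at least $2^L$ nonempty faces. It is full-dimensional, since it contains $\mathrm{STAB}(G)$. As $L=D^{k-31}$, part 2 follows from (F2).

For part 3, let $\bar y$ have $\bar y_{0,D}=(0,0,1)$ and all other registers zero, and put $\bar x:=\hat x[\bar y]$. This point has common denominator at most $2^{4n+4}$.

In a chain with $w=0$, we have $p_m\ge0$ and hence $q_{m-1}\ge q_m/4$ for all $m\ge1$. So no chain leads from $(0,0,0)$ to $(0,0,\varepsilon)$. Since $\bar x$ is tight, Proposition 11 gives $\bar x\notin N_0^k(G)$.

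On the other hand, $c_m:=(0,0,4^{m-L})$ is a chain, and $\|y^c-\bar y\|_\infty=4^{-D^\ell}$. Thus $x:=\hat x[y^c]$ lies in $\mathrm{SA}^k(G)$ and satisfies $\|x-\bar x\|_\infty=\varepsilon4^{-D^\ell}$. For an inequality as in part 3, we obtain

$$2^{-4n-4}\le a^T\bar x-b\le a^T(\bar x-x)\le n\|a\|_\infty\,\varepsilon\,4^{-D^\ell}.$$

Therefore $\|a\|_\infty\ge4^{D^\ell}/(n2^n)\ge4^{D^{k-32}-n}$. □

**Remark 13.** *The graph $G$ and the point $\bar x$ can be written in $O(n^2)$ bits. So, for fixed $k\ge34$, an exact separation algorithm for $N_0^k(G)$, $N^k(G)$ or $\mathrm{SA}^k(G)$ that outputs its inequality in binary needs time $\Omega(n^{k-32})$ in the worst case, even on perfect graphs.*

## 4 The early rounds and the extremal growth

We have not optimized the constant 32, and Theorem 5 says nothing about $2\le k\le32$. For perfect graphs, the first round creates only 0,1 inequalities, while the example of [1] shows that the second can create others. It would be interesting to find the first round at which a perfect graph can produce more than $2^{O(n\log n)}$ facets, and in particular to decide whether this happens for $N^2(G)$.

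Over all $k$, Corollary 6 and Proposition 3 place the largest number of facets between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n\log n)}}$, since $n$ rounds always suffice. We do not know which bound is closer to the truth.

Finally, our graphs are assembled from line graphs of bipartite graphs and complements of bipartite graphs, using two operations that preserve perfection. We leave open whether doubly exponential growth already occurs within one of these two classes.
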